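# A Maximum-Principle Proof of the BAR-SOT Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan, Turkay and Honnappa recast average-cost control of a Markov jump process on a countable state space as a self-transport problem. They prove that the associated periodic Hamilton–Jacobi–Bellman problem has exactly one solution up to a constant. The endpoint gap of this solution and the optimal transport value both equal the horizon times the optimal cost rate. We give a short, self-contained proof of these results with no additional hypothesis. The main tool is a maximum principle for functions of weighted growth, which follows in a few lines from the drift inequality. It yields existence, uniqueness among periodic solutions, and uniqueness of invariant laws. The proof needs no hitting-time estimate, optional stopping, measurable selection or weighted ergodic theorem, and it imports no existence theorem for Markov decision processes.

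## 1. Introduction

### 1.1. Background and Motivation

We give a simpler proof of the main result of Srinivasan, Turkay and Honnappa (2026), hereafter STH. Their stochastic optimal transport (SOT) problem minimizes cost over controlled flows of laws that return to their starting law at time $T$. The dynamics enter through the basic adjoint relationship (BAR). The dual problem is a periodic boundary-value problem (BVP).

Theorem 5.1 of STH shows that this BVP is well posed and that its solution determines the optimal cost rate, optimal controls and optimal endpoint laws. Their Theorems 4.4 and 4.5 identify the transport value under different hypotheses, in which a solution of the average-cost optimality equation (ACOE) is given. We prove both forms of the result.

Most of the work lies in Theorem 5.1. For existence, STH estimate hitting costs in order to apply the vanishing-discount theorems of Hernández-Lerma and Lasserre (1996). For uniqueness, they extract a time-dependent policy by measurable selection and apply the $f$-norm ergodic theorem to a skeleton chain. They then use optional stopping, which requires a cycle decomposition that is uniform over all policies.

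We replace these arguments by one fact: a function of admissible growth whose drift can be made nonnegative at every state attains its maximum at a fixed reference state. This principle, with a localized version, is applied three times.

- Applied to the discounted solutions, it gives the bounds needed for existence.
- Applied to the maximum over time of the difference of two periodic solutions, it gives uniqueness.
- Applied to the indicator of a recurrent class, it shows that there is only one such class.

Section 2 introduces the model and identifies the transport value. Section 3 states the well-posedness theorem and proves the maximum principle. Section 4 compares the two proofs, and Appendix A proves the theorem.

### 1.2. Literature Survey

**Maximum principles for ergodic equations.** The closest method is that of Bardi and Cesaroni (2016) for elliptic operators on $\mathbb R^N$. They combine a Lyapunov function with the strong maximum principle, and they treat parabolic inequalities by passing to an upper limit in time. We follow that pattern. Their subsolutions must be negligible relative to the Lyapunov function, which need not hold here. We handle this by taking the least multiple of the Lyapunov function that dominates the subsolution, a device familiar from Perron–Frobenius theory. On finite graphs, Guéant and Manziuk (2020) study the ergodic equation by comparison principles and prove uniqueness for strictly monotone Hamiltonians.

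**Countable-state average-cost control.** The ACOE under recurrence or coercivity conditions is classical; see Federgruen, Hordijk and Tijms (1979), Sennott (1989) and Cavazos-Cadena (1991). We keep the vanishing-discount limit of that literature. In place of first-passage estimates we use the maximum principle and the usual chaining proof of the local Harnack inequality on a graph.

**Occupation measures and drift bounds.** Lemma 2.1 is complementary slackness for the linear program of Manne (1960), combined with the time averaging that STH use in their finite discrete-time model. Lemma 2.2 is the standard Foster–Lyapunov comparison bound (Meyn and Tweedie, 1993). Neither is new, and we include their proofs for completeness.

## 2. Average-Cost Control and the Self-Transport Value

### 2.1. The Controlled Process

The state space $\mathcal S$ is countable, and each action set $\mathcal U(x)$ is a nonempty compact metric space. The jump rates $a(x,y;u)\ge0$ are measurable in $u$ and define the generator
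$$\mathcal G^u\phi(x)=\sum_y a(x,y;u)\,[\phi(y)-\phi(x)].$$
The cost $c(x,u)\in[0,\infty)$ is lower semicontinuous in $u$, and $\underline c(x):=\min_uc(x,u)$ has finite sublevel sets. Fix a weight $V\ge0$ with finite sublevel sets and put $w:=1+V$. Let $B$ be the space of functions with $\|\phi\|:=\sup|\phi|/w<\infty$.

As in STH, we assume that for some $\Lambda>0$ and all $(x,u)$,
$$\sum_ya(x,y;u)\le\Lambda,\qquad \sum_ya(x,y;u)\,w(y)\le\Lambda w(x).$$
Consequently,
$$|\mathcal G^u\phi|\le2\Lambda\|\phi\|\,w,\qquad\text{and the operator }\Lambda+\mathcal G^u\text{ preserves order.}\tag{2.1}$$

For a randomized action $q$, we write $\mathcal G^q$, $c^q$ and $a^q$ for the corresponding averages. A *policy* $\Pi$ chooses a randomized action $q_s$ at each time $s$ from the observed past. Its process satisfies the martingale problem, so
$$\mathbb E_x\phi(X_t)-\phi(x)=\mathbb E_x\int_0^t\mathcal G^{q_s}\phi(X_s)\,ds\qquad\text{for bounded }\phi.\tag{2.2}$$
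Its average cost is $J(\Pi;x):=\limsup_{t\to\infty}t^{-1}\mathbb E_x\int_0^tc^{q_s}(X_s)\,ds$.

A stationary kernel $q(du\mid x)$, and in particular a stationary map $\mu(x)\in\mathcal U(x)$, defines a Markov chain with bounded rates. We use only the following textbook facts about such chains (Norris, 1997, Chapter 3).

- A law $\pi$ is invariant if and only if $\langle\mathcal G^q\phi,\pi\rangle=0$ for all bounded $\phi$.
- Recurrent classes are closed. Each positive recurrent class carries exactly one invariant law, and every invariant law is a mixture of these.
- $\mathbb P_x(X_t=y)\to0$ unless $y$ is positive recurrent. If $x$ lies in a positive recurrent class with law $\pi$, then $\mathbb P_x(X_t=y)\to\pi(y)$.

In the last case, Fatou's lemma gives
$$\langle\Phi,\pi\rangle\le\liminf_{t\to\infty}\frac1t\,\mathbb E_x\int_0^t\Phi(X_s)\,ds\qquad\text{for }\Phi\ge0.\tag{2.3}$$

### 2.2. The Self-Transport Problem and Its Dual

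Fix $T>0$. A *loop* at a law $\tilde\pi$ is a measure $\pi_t(dx,du)\,dt$, $0\le t\le T$, where each $\pi_t$ is a probability measure on state–action pairs. Its state marginals must be weakly continuous and equal to $\tilde\pi$ at times $0$ and $T$. It must also integrate $w$ and satisfy the BAR
$$\langle f_T-f_0,\tilde\pi\rangle=\int_0^T\!\!\int(\partial_tf+\mathcal G^uf)\,d\pi_t\,dt\tag{2.4}$$
whenever $f$ and $\partial_tf$ are bounded and uniformly continuous. The self-transport value $g_T(\tilde\pi)$ is the infimum of $\int_0^T\!\int c\,d\pi_t\,dt$ over loops at $\tilde\pi$.

The Hamiltonian is $\mathcal H\phi(x):=\sup_u\{\mathcal G^u\phi(x)-c(x,u)\}$. The dual class $\mathcal F$ consists of the functions $f$ on $[0,T]\times\mathcal S$ that are $C^1$ in $t$ and satisfy
$$\sup_t\big(\|f_t\|+\|\partial_tf_t\|\big)<\infty,\qquad \partial_tf_t+\mathcal Hf_t=0.$$
It suffices to impose the equation on $(0,T)$, since (2.1) makes $\mathcal Hf_t(x)$ continuous in $t$.

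The ACOE is
$$g^*+\mathcal Hh=0,\qquad h\in B,\quad g^*\in\mathbb R.\tag{2.5}$$
Given a solution, define
$$f^*_t:=h+(t-T)g^*,\qquad r(x,u):=c(x,u)-\mathcal G^uh(x)-g^*,\qquad A(x):=\{u:r(x,u)=0\}.$$
Then $f^*\in\mathcal F$ and $f^*_T-f^*_0=Tg^*$. The slack $r$ is nonnegative, and $A(x)$ is the set of maximizers in $\mathcal Hh(x)$.

Let $\mathcal N$ be the convex set of probability measures $\nu(dx,du)$ such that $\int w\,d\nu<\infty$ and $\int\mathcal G^u\phi\,d\nu=0$ for all bounded $\phi$. Equivalently, $\nu=\pi(dx)\,q(du\mid x)$, where $\pi$ is invariant for $q$ and $\langle V,\pi\rangle<\infty$. Truncating $\phi$ at $\pm n$ and using (2.1), dominated convergence gives
$$\int\mathcal G^u\phi\,d\nu=0\qquad\text{for all }\phi\in B,\ \nu\in\mathcal N.\tag{2.6}$$

**Lemma 2.1 (Slack identity).** *Let $(h,g^*)$ solve (2.5). Then $\int c\,d\nu=g^*+\int r\,d\nu$ for every $\nu\in\mathcal N$. Moreover, $g_T(\tilde\pi)\ge Tg^*$ for every law $\tilde\pi$. Equality holds if $\tilde\pi$ is the state marginal of a measure in*
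$$\mathcal N_0:=\Big\{\nu\in\mathcal N:\int r\,d\nu=0\Big\}.$$

*Proof.* The identity is (2.6) with $\phi=h$. Taking $f$ independent of time in (2.4) shows that the time average of any loop belongs to $\mathcal N$. The loop therefore costs at least $Tg^*$. For $\nu\in\mathcal N_0$, the constant family $\pi_t=\nu$ is a loop of cost $Tg^*$. ∎

**Lemma 2.2 (Drift bound).** *Let $Z,\Phi:\mathcal S\to[0,\infty)$ and $b\ge0$. If $\mathcal G^{q_s}Z\le b-\Phi$ along a policy, then*
$$\mathbb E_x\int_0^t\Phi(X_s)\,ds\le Z(x)+bt.$$
*If, in addition, the policy is stationary and $\Phi$ has finite sublevel sets, then its chain has a positive recurrent state.*

*Proof.* The drift of $Z\wedge n$ is at most that of $Z$ on $\{Z<n\}$ and is nonpositive elsewhere. It is thus at most $b-\Phi\mathbf 1_{\{Z<n\}}$. Apply (2.2) and let $n\to\infty$. If no state were positive recurrent, the probability of every finite set would tend to zero. Then $\mathbb E_x\Phi(X_t)\to\infty$, contradicting the bound. ∎

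### 2.3. The Ergodic Value

Following STH, call a stationary map $\mu$ *admissible* if its chain is irreducible, has an invariant law that integrates $V$, and satisfies
$$\mathcal G^\mu V_\mu\le-W_\mu+b_\mu\mathbf 1_{C_\mu}$$
for some $V_\mu\ge0$, $W_\mu\ge\max(1,c^\mu)$, constant $b_\mu$ and finite set $C_\mu$. The ergodic value $g^{\rm erg}$ is the infimum of $J(\mu;x)$ over admissible maps.

**Theorem 2.1 (STH, Theorems 4.4 and 4.5).** *Let $(h,g^*)$ solve (2.5), and suppose $-h$ has finite sublevel sets. Let $\mu^*(x)\in A(x)$ generate an irreducible chain. Then this chain is positive recurrent. If its invariant law $\pi^*$ integrates $V$, the following hold for every $T>0$.*

1. *The function $f^*$ maximizes $\langle f_T-f_0,\pi^*\rangle$ over $\mathcal F$, with value $Tg^*$.*
2. *$\min_{\tilde\pi}g_T(\tilde\pi)=g_T(\pi^*)=Tg^*$. In particular, $\inf_{\tilde\pi}\liminf_{T\to\infty}g_T(\tilde\pi)/T=g^*$.*
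3. *The map $\mu^*$ is admissible, and $g^{\rm erg}=J(\mu^*;x)=g^*$ for every initial state $x$.*

*Proof.* The function $v:=\max h-h\ge0$ satisfies $\mathcal G^{\mu^*}v=g^*-c^{\mu^*}$. Evaluating at a zero of $v$ gives $g^*\ge0$. Lemma 2.2 now gives positive recurrence and $J(\mu^*;x)\le g^*$. The measure $\pi^*(dx)\,\delta_{\mu^*(x)}(du)$ belongs to $\mathcal N_0$, so Lemma 2.1 gives part 2 and $\langle c^{\mu^*},\pi^*\rangle=g^*$.

Every $f\in\mathcal F$ satisfies $\partial_tf\le c^{\mu^*}-\mathcal G^{\mu^*}f$. Integrating against $\pi^*(dx)\,dt$ and using (2.6) proves part 1.

If $\mu$ is admissible with invariant law $\pi$, then $J(\mu;x)\ge\langle c^\mu,\pi\rangle\ge g^*$ by (2.3) and Lemma 2.1. Finally,
$$\mathcal G^{\mu^*}(2v)\le-(1+c^{\mu^*})+(2g^*+1)\mathbf 1_{\{\underline c\le2g^*+1\}},$$
so $\mu^*$ is admissible. This proves part 3. ∎

## 3. The Periodic Boundary-Value Problem

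### 3.1. Existence and Uniqueness

The periodic BVP asks for
$$f\in\mathcal F\quad\text{such that the endpoint gap }f_T-f_0\text{ is constant on }\mathcal S.\tag{3.1}$$
From now on, no solution of the ACOE is given. We impose instead the following conditions, with a common constant $b\ge0$.

**Assumption 3.1.**

(i) For each $x$, the map $u\mapsto a(x,\cdot\,;u)$ is continuous for the norm $\sum_yw(y)|a(y)|$.

(ii) There are a stationary kernel $q^\circ$ with an irreducible chain, a function $0\le W\in B$ and a finite set $C$ such that $\mathcal G^{q^\circ}W\le-c^{q^\circ}+b\mathbf 1_C$.

**Assumption 3.2.**

(i) There are $U:\mathcal S\to[0,\infty)$ and a finite set $F$ such that $\mathcal G^uU\le-w+b\mathbf 1_F$ at every state and for every action.

(ii) There is a state $o\in F$ that, under every stationary map, is reached with positive probability from each state of $F$.

These conditions are immediate consequences of Assumptions 5.1 and 5.2 of STH. Their version of the last condition asks for a fixed probability of reaching $o$ within a fixed time, uniformly over all policies.

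**Theorem 3.1 (STH, Theorem 5.1).** *Under Assumptions 3.1 and 3.2, the following hold.*

*(i) Equation (2.5) has a solution $(h,g^*)$ with $-h$ bounded below, and $g^*=\inf_\Pi J(\Pi;x)$ for all $x$. Every stationary kernel $q$ supported on $A$ is optimal, meaning that $J(q;x)=g^*$ for all $x$. Its chain has a unique invariant law $\pi_q$, and $\langle V,\pi_q\rangle<\infty$.*

*(ii) The solutions of (3.1) are exactly the functions $h+(t-T)g^*+k$ with $k\in\mathbb R$. In particular, each has endpoint gap $Tg^*$, and each solution of (2.5) has the form $(h+k,g^*)$.*

*(iii) For $q$ supported on $A$, the law $\pi_q$ minimizes $g_T$, with $g_T(\pi_q)=Tg^*$. These laws form a convex set, which equals the set of invariant laws of all optimal stationary kernels. This set is a singleton if every $A(x)$ is a singleton.*

Appendix A derives the theorem from Lemmas 2.1 and 2.2 and the next lemma.

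### 3.2. The Maximum Principle

For $e\in B$, put
$$\mathcal Me(x):=\max_{u\in\mathcal U(x)}\mathcal G^ue(x).$$
The maximum exists by Assumption 3.1(i). The supremum in $\mathcal H$ is likewise attained, since $c$ is lower semicontinuous.

**Lemma 3.1 (Maximum principle).** *Let $e\in B$.*

*(a) Let $D\supseteq F$ be finite. If $\mathcal Me(x)\ge0$ whenever $e(x)>\max_De$, then $e\le\max_De$ on $\mathcal S$.*

*(b) If $\mathcal Me\ge0$ on $\mathcal S$, then $e\le e(o)$ on $\mathcal S$.*

*Proof.* (a) Subtract a constant so that $\max_De=0$, and choose $K>0$ with $e\le Kw$. Outside $F$, for every action,
$$0\le(\Lambda+\mathcal G^u)U\le\Lambda U-w.$$
Since $e\le0$ on $F$, it follows that $e\le K\Lambda U$ everywhere. Let $\theta\ge0$ be the least number with $e\le\theta U$.

If $e(x)>0$, then $x\notin F$ and some action $u$ has $\mathcal G^ue(x)\ge0$. By (2.1), at such a state,
$$\Lambda e\le(\Lambda+\mathcal G^u)e\le\theta(\Lambda U-w)\le\theta\Lambda U-\frac{\theta}{K}\,e.$$
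Hence
$$e\le\frac{\Lambda}{\Lambda+\theta/K}\,\theta U$$
where $e>0$, and trivially elsewhere. Minimality forces $\theta=0$.

(b) By (a), $e$ attains its maximum at a state of $F$. Choose a stationary map $\mu$ with $\mathcal G^\mu e\ge0$. At a maximum point of $e$, all terms in the sum defining $\mathcal G^\mu e$ are nonpositive, so they all vanish. Thus the chain of $\mu$ jumps from maximum points only to maximum points. By Assumption 3.2(ii), $o$ is one of them. ∎

## 4. Discussion and Conclusion

The table lists the tools in the original proof of Theorem 3.1 and what replaces them in Appendix A.

| Step | STH | This paper |
|---|---|---|
| Existence | Hitting-cost estimates and two imported vanishing-discount theorems (Proposition A.1) | Lemma 3.1(a) and finitely many paths |
| Periodic uniqueness | Measurable selection, the $f$-norm ergodic theorem, uniform cycle estimates and optional stopping (Lemmas A.3–A.5) | Lemma 3.1(b) and Grönwall's inequality at one state |
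| Unique invariant law | Uniform return-time bounds (Lemma A.5) | Lemma 2.2, and Lemma 3.1(b) for an indicator |

The uniqueness argument compares two arbitrary periodic solutions. It therefore depends neither on the existence of a stationary solution nor on any invariant law. Processes are needed only to interpret the solution in terms of average costs and invariant laws.

We have not revisited the equivalence of the three transport formulations in STH or their entropy-regularized problem. The theorems above concern the relaxed value $g_T$, as they do in STH, and use neither.

## Appendix A. Proof of the Main Result

*Proof of Theorem 3.1.*

**(i) Existence.** Put
$$Lv:=-\mathcal H(-v)=\min_u\{c(\cdot,u)+\mathcal G^uv\}.$$
If $v_n\to v$ pointwise and $\sup_n\|v_n\|<\infty$, then $Lv_n\to Lv$ pointwise. Indeed, the functions $u\mapsto\mathcal G^uv_n(x)$ converge by dominated convergence and are equicontinuous by Assumption 3.1(i). They therefore converge uniformly on the compact set $\mathcal U(x)$.

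*Step 1: discounted solutions.* Let $0<\beta\le1$. The map $\Psi v:=(\Lambda v+Lv)/(\Lambda+\beta)$ preserves order by (2.1). Since $L0\ge0$ and $LW\le b$, we have $\Psi0\ge0$ and $\Psi(W+b/\beta)\le W+b/\beta$. The iterates $\Psi^n0$ thus increase to a function $v_\beta$ with
$$Lv_\beta=\beta v_\beta,\qquad 0\le v_\beta\le W+b/\beta.$$

*Step 2: reduction to a finite set.* Let
$$D:=F\cup C\cup\{\underline c\le W(o)+b\},\qquad m_\beta:=\max_D(v_\beta-W).$$
We claim that
$$\min_Dv_\beta\le v_\beta\le W+m_\beta\qquad\text{on }\mathcal S.\tag{A.1}$$
Since $c^{q^\circ}+\mathcal G^{q^\circ}v_\beta\ge Lv_\beta\ge0$, Assumption 3.1(ii) gives
$$\mathcal G^{q^\circ}(v_\beta-W)\ge-b\mathbf 1_C.\tag{A.2}$$
Thus $\mathcal M(v_\beta-W)\ge0$ outside $D$, and Lemma 3.1(a) gives the upper bound.

If $v_\beta(x)<\min_Dv_\beta$, then $x\notin D$ and $\beta v_\beta(x)\le\beta v_\beta(o)\le W(o)+b$. Hence
$$\mathcal M(-v_\beta)(x)\ge\underline c(x)-Lv_\beta(x)=\underline c(x)-\beta v_\beta(x)>0.$$
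Lemma 3.1(a), applied to $-v_\beta$, gives the lower bound.

*Step 3: a bound on the finite set.* The function $s:=W+m_\beta-v_\beta$ is nonnegative and vanishes somewhere in $D$. By (A.2), for all $x$ and $y$,
$$a^{q^\circ}(x,y)\,s(y)\le(\Lambda+\mathcal G^{q^\circ})s(x)\le\Lambda s(x)+b.$$
By irreducibility, fix a path of positive $q^\circ$-rates between each ordered pair of states of $D$. Iterating the inequality along these finitely many paths, starting from a zero of $s$, gives $s\le K$ on $D$, with $K$ independent of $\beta$. Thus $v_\beta-m_\beta=W-s\ge-K$ on $D$, and (A.1) yields
$$0\le\eta_\beta:=v_\beta-m_\beta+K\le W+K\qquad\text{on }\mathcal S.$$

*Step 4: the limit.* By a diagonal argument, there is a sequence $\beta\downarrow0$ along which $\eta_\beta\to v$ pointwise and $\beta v_\beta(o)\to g^*\in[0,W(o)+b]$. Passing to the limit in
$$L\eta_\beta=\beta v_\beta(o)+\beta\big(\eta_\beta-\eta_\beta(o)\big)$$
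gives $Lv=g^*$, with $0\le v\le W+K$. Hence $h:=-v$ solves (2.5), and $-h$ is bounded below.

**(i) Optimality.** For every policy, Assumption 3.2(i) and Lemma 2.2 give
$$\mathbb E_x\int_0^tw(X_s)\,ds\le U(x)+bt.\tag{A.3}$$
Apply (2.2) to $v\wedge n$ and let $n\to\infty$. The left side converges monotonically, and the integrand on the right is dominated by virtue of (2.1) and (A.3). Thus (2.2) holds for $v$. Since $c+\mathcal G^uv\ge g^*$ and $0\le v\le\|v\|w$,
$$\mathbb E_x\int_0^tc^{q_s}(X_s)\,ds\ge g^*t-\|v\|\,\mathbb E_xw(X_t).$$
The linear bound (A.3) forces $\liminf_{t\to\infty}t^{-1}\mathbb E_xw(X_t)=0$. Therefore $J(\Pi;x)\ge g^*$.

The sets $A(x)$ are nonempty. If $q$ is supported on $A$, then $\mathcal G^qv=g^*-c^q$, and Lemma 2.2 gives $J(q;x)\le g^*$. Hence $q$ is optimal.

**(i) Invariant laws.** Let $q$ be any stationary kernel. Lemma 2.2, with $Z=U$ and $\Phi=w$, provides a positive recurrent state. Any recurrent class $R$ is closed, so $\mathcal M\mathbf 1_R\ge\mathcal G^q\mathbf 1_R\ge0$ on $\mathcal S$. Lemma 3.1(b) then gives $o\in R$. There is thus exactly one recurrent class and exactly one invariant law $\pi_q$. By (2.3) at $x=o$ and (A.3),
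$$\langle w,\pi_q\rangle\le b,\qquad\langle c^q,\pi_q\rangle\le J(q;o).\tag{A.4}$$

**(ii) Uniqueness.** Let $f$ and $\hat f$ solve (3.1), with endpoint gaps $T\gamma\le T\hat\gamma$. Put
$$e_t:=(f_t-\gamma t)-(\hat f_t-\hat\gamma t),$$
so that $e_T=e_0$. Since $\mathcal Hf_t-\mathcal H\hat f_t\le\mathcal M(f_t-\hat f_t)=\mathcal Me_t$,
$$\partial_te_t+\mathcal Me_t\ge\hat\gamma-\gamma\ge0.\tag{A.5}$$

*Step 1: the gaps agree.* Define $\bar e(x):=\max_te_t(x)$, which belongs to $B$. By periodicity the maximum is attained at some $t_x\in[0,T)$, and there $\partial_te_{t_x}(x)\le0$. Since $\bar e\ge e_{t_x}$ with equality at $x$,
$$\mathcal M\bar e(x)\ge\mathcal Me_{t_x}(x)\ge\hat\gamma-\gamma\ge0.$$
Lemma 3.1(b) gives $\bar e\le m:=\bar e(o)$. Then $\mathcal M\bar e(o)\le0$, and hence $\hat\gamma=\gamma$.

*Step 2: the difference is constant.* The function $z(t):=m-e_t(o)$ is nonnegative and vanishes at $t_o$. By (A.5) and $e\le m$,
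$$z'(t)\le\mathcal Me_t(o)\le\Lambda z(t).$$
Grönwall's inequality on $[t_o,T]$ gives $z(T)=0$. Then $z(0)=0$, and Grönwall's inequality on $[0,T]$ gives $z\equiv0$. Thus
$$e_t(x)\le e_t(o)=m\qquad\text{for all }(t,x).$$
Since the gaps agree, we may exchange $f$ and $\hat f$. This replaces $e$ by $-e$ and gives $e_t(x)\ge e_t(o)$. Hence $f-\hat f\equiv m$.

The functions $f^*+k$ solve (3.1), so they are its only solutions. If $(h',g')$ is another solution of (2.5), then $h'+(t-T)g'$ solves (3.1). Therefore $g'=g^*$ and $h'-h$ is constant.

**(iii) Optimal endpoint laws.** The laws $\pi_q$ with $q$ supported on $A$ are exactly the state marginals of the measures in $\mathcal N_0$. One inclusion follows from (A.4). For the other, write $\nu\in\mathcal N_0$ as $\pi(dx)\,q(du\mid x)$. Then $q(A(x)\mid x)=1$ wherever $\pi(x)>0$, and we may choose $q$ supported on $A$ at the remaining states. Since $\pi$ is invariant for $q$, it equals $\pi_q$.

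These laws form a convex set because $\mathcal N_0$ is convex. By Lemma 2.1, each minimizes $g_T$, with value $Tg^*$.

Every kernel supported on $A$ is optimal by (i). Conversely, let $q$ be an optimal stationary kernel and put $\nu:=\pi_q(dx)\,q(du\mid x)$. By (A.4), $\nu\in\mathcal N$ and $\int c\,d\nu\le g^*$. Lemma 2.1 then gives $\nu\in\mathcal N_0$, so $\pi_q$ belongs to the set just described. Finally, if every $A(x)$ is a singleton, only one kernel is supported on $A$, and the set consists of one law. ∎

## References

Bardi, M. and Cesaroni, A. (2016). Liouville properties and critical value of fully nonlinear elliptic operators. *Journal of Differential Equations* 261. arXiv:1604.03859.

Cavazos-Cadena, R. (1991). Solution to the optimality equation in a class of Markov decision chains with the average cost criterion. *Kybernetika* 27, 23–37.

Federgruen, A., Hordijk, A. and Tijms, H. C. (1979). Denumerable state semi-Markov decision processes with unbounded costs, average cost criterion. *Stochastic Processes and their Applications* 9, 223–235.

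Guéant, O. and Manziuk, I. (2020). Optimal control on graphs: existence, uniqueness, and long-term behavior. *ESAIM: Control, Optimisation and Calculus of Variations* 26. arXiv:1902.08926.

Hernández-Lerma, O. and Lasserre, J. B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer.

Manne, A. S. (1960). Linear programming and sequential decisions. *Management Science* 6, 259–267.

Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability* 25, 518–548.

Norris, J. R. (1997). *Markov Chains*. Cambridge University Press.

Sennott, L. I. (1989). Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. *Operations Research* 37, 626–633.

Srinivasan, S., Turkay, B. M. and Honnappa, H. (2026). The BAR-SOT method: long-term average cost control as stochastic optimal self-transport. arXiv:2609.17966.
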